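# Operator monotone quantile functions and the extrapolation range of extreme quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exponential Tail and Weissman approximations of an extreme quantile are first order Taylor expansions of the inverse cumulative hazard function and of its logarithm. We ask how far one can extrapolate when all orders are used. It is first shown that the inverse cumulative hazard function of a density $e^{-V}$ is operator monotone whenever $V'$ is. This leads to a nonparametric class in which Padé approximants bracket every extreme quantile. The class contains the half-Gaussian, lognormal and Weibull distributions, and it contains a Gamma distribution if and only if its shape is at least $1/2$. A confidence band without tuning parameter is then built, and necessary and sufficient conditions are obtained for the quantile of order $p_n$ to be estimable from $n$ observations. For Weibull-type tails, the condition is $\log(1/p_n)=o((\log n)^3)$. At this critical scale, the band has a deterministic limit, given by modified Bessel functions, which no valid confidence interval can improve.

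**Keywords:** Extreme quantiles, Extrapolation range, Operator monotone functions, Confidence bands.

**AMS subject classification:** 62G32, 62G15, 26A48.

## 1 Introduction

This work concerns the estimation of the quantile $q(p_n)$, defined by $\bar F(q(p_n))=p_n\le 1/n$, from $n$ independent observations with survival function $\bar F=1-F$. Let $H=-\log\bar F$, $\varphi=H^{-1}$ and, for positive data, $\psi=\log\varphi$. Given an intermediate order $\alpha_n$, put $x=\log(1/\alpha_n)$ and $y=\log(1/p_n)$, so that $q(p_n)=\varphi(y)$. Albert, Dutfoy and Girard [2] observed that the Exponential Tail (ET) and Weissman estimators rest on the Taylor approximations
$$\tilde q_{\rm ET}=\varphi(x)+(y-x)\varphi'(x),\qquad \log\tilde q_{\rm W}=\psi(x)+(y-x)\psi'(x),\tag{1}$$
and they determined when the relative errors vanish. Their conditions are restrictive. For Gaussian or lognormal data one needs $y\sim x$, which excludes $p_n=n^{-\tau}$ with $\tau>1$.

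It is natural to ask what remains of this restriction when the expansion is not stopped at the first order. Taylor polynomials do not settle the matter, since the Gaussian series diverges for $y>2x$. We show that the usual distributions have a property, operator monotonicity, under which the Padé approximants continuing (1) converge for every $y>x$. The only remaining obstacle is then sampling noise, and its effect can be computed exactly.

As an example, let the data be half-Gaussian and let $\log(1/p_n)\sim(\log n)^3/(18\pi^2\xi^2)$ with $\xi>0$. The best confidence interval valid over the whole class, divided by $q(p_n)$, converges to
$$\left[e^{-\mathsf K_0(\xi)/\mathsf I_0(\xi)},\ e^{\mathsf K_1(\xi)/\mathsf I_1(\xi)}\right],$$
where $\mathsf I_\nu$ and $\mathsf K_\nu$ are the modified Bessel functions.

Earlier extensions of the range of (1) rely on an asymptotic form of the tail, either of Weibull type [10] or of log-generalized Weibull type [1, 7, 8]. In particular, de Valk [7, Theorem 4] reaches $p_n=n^{-\tau}$ for bounded $\tau$. Our hypothesis is instead a shape constraint, and it neither implies nor follows from theirs. Confidence bounds obtained by optimizing under a shape constraint appear in [14] and, for tails, in [17]. The stability of analytic continuation is studied in [12], and in [5, 11] for completely monotone and Stieltjes functions. Our proofs borrow the discretization of potentials [19], Markov–Krein duality [16], a Laplace transform argument from inverse spectral theory [20], and Bessel extremal functions of the kind used in [15]. To our knowledge, Theorems 1–3 are new.

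Section 2 introduces the class and gives a criterion for membership. Higher order versions of (1) are treated in Section 3 and estimation in Section 4. Section 5 contains the proofs, which use lemmas gathered in the Appendix.

## 2 Theoretical framework

A real function $\phi$ on an open interval is *operator monotone* if $A\le B$ implies $\phi(A)\le\phi(B)$ for all Hermitian matrices with spectra in that interval. This property is preserved by positive linear combinations, compositions and pointwise limits. It holds for $\log z$ and $-1/z$ on $(0,\infty)$.

Let $\mathcal P$ be the set of non-constant operator monotone functions on $(0,\infty)$, and let $\Omega=\mathbb C\setminus(-\infty,0]$. By Loewner's theorem [21], a non-constant real function $\phi$ belongs to $\mathcal P$ if and only if it extends holomorphically to $\Omega$ with $\operatorname{Im}\phi\ge0$ on the upper half-plane. Equivalently,
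$$\phi(z)=\phi(1)+b(z-1)+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{z+t}\Big)\mu(dt),\tag{2}$$
with $b\ge0$, $\mu\ge0$ and $\int(1+t)^{-2}\mu(dt)<\infty$. It follows that
$$\phi'(x)\text{ is positive and non-increasing, and }x^2\phi'(x)\text{ is non-decreasing.}\tag{3}$$

Put $s_\theta=\sin(\pi\theta)/(\pi\theta)$, with $s_0=1$. Two assumptions are considered.

**(A1)** $\psi=\log H^{-1}$ belongs to $\mathcal P$.

**(A2)** In the representation (2) of $\psi$, $b=0$ and $\mu$ has, near infinity, a density $\mu'(t)\sim c\,s_\theta t^\theta$ with $c>0$ and $\theta\in(-1,1)$.

Assumption (A1) defines the statistical model. Assumption (A2) only describes the distributions at which optimality is proved, and the procedure does not use it. Since $\int_0^\infty s_\theta t^\theta(x+t)^{-2}dt=x^{\theta-1}$, it implies
$$K(x):=x\psi'(x)\sim cx^\theta\quad\text{as }x\to\infty.$$
Here $K$ and $\theta$ are the function $K_1$ and the index $\theta_1$ of [2, Section 3].

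A log-concave density has an increasing hazard rate [4]. The first result is an operator version of this classical fact.

**Theorem 1 (Criterion for operator monotonicity)** *Let $F$ have density $f=e^{-V}$ on $(x_*,\infty)$, $x_*\ge-\infty$, where $V'$ is operator monotone. Then $\varphi$ and $1/\varphi'$ are operator monotone on $(0,\infty)$.*

The theorem covers the Gaussian distribution, for which $V'(x)=x$. Its hypothesis is stable under left truncation, exponential tilting and products of densities. If $Z$ satisfies it, then $e^{rZ}$ satisfies (A1) for all $r>0$, and so does $Z^r$ when $x_*\ge0$. For the Gamma distribution with shape 2, $\varphi$ is expressed through Lambert's function, and a related Bernstein property appears in [6].

**Proposition 1 (Examples)** *The distributions of Table 1 satisfy (A1) and (A2). The Gamma distribution with shape $a<1/2$ does not satisfy (A1).*

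Each of the three sub-domains of the Gumbel domain of attraction introduced in [2] is thus represented. Pareto distributions also satisfy (A1), with $\mu=0$.

## 3 Application to the ET and Weissman approximations

For $\phi\in\mathcal P$ and $x>0$, let $\phi_m$ be the Padé approximant of $\phi$ at $x$ with numerator degree $\lceil m/2\rceil$ and denominator degree $\lfloor m/2\rfloor$. It depends only on $\phi(x),\dots,\phi^{(m)}(x)$. For $m=1$, the choices $\phi=\varphi$ and $\phi=\psi$ give the two approximations (1). The following bounds are classical for functions of the form (2), see [3, 9]. It is Theorem 1 that makes them available for quantiles.

**Proposition 2 (Extrapolation error of order $m$)** *For all $\phi\in\mathcal P$, $y>x>0$ and $m\ge1$,*
$$0\le(-1)^m\big(\phi(y)-\phi_m(y)\big)\le4(y-x)\phi'(x)\left(\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}\right)^m.$$

Odd orders overestimate the quantile and even orders underestimate it. Whatever the pair $(\alpha_n,p_n)$, the extrapolation error vanishes if $m$ grows fast enough. Any limit on the range must therefore be statistical.

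## 4 Application to the estimation of extreme quantiles

Let $L=\log n$, let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, and put
$$e_k=\sum_{j=n-k+1}^n\frac1j,\qquad d_k=\frac{4L}{\sqrt{n-k+1}}.$$
With the convention $\phi=-\infty$ on $(-\infty,0]$, define
$$\mathcal C_n=\big\{\phi\in\mathcal P:\ \phi(e_k-d_k)\le\log X_{k,n}\le\phi(e_k+d_k)\ \text{ for } n/2\le k\le n-\sqrt n\big\}.$$
Let $\hat q^-(p)$ and $\hat q^+(p)$ be the infimum and the supremum of $\exp\phi(\log(1/p))$ over $\phi\in\mathcal C_n$. By (2), their logarithms are the values of two linear programs. The width of this band is described by
$$\Lambda(N,x)=\frac2\pi\int_0^{N/2}\arcsin\sqrt{1\wedge\frac vx}\,dv,\qquad r_n^\pm(y)=y\,\psi'(y\wedge L^3)\,e^{-\Lambda(L\mp20\log L,\,y)}.$$

**Proposition 3 (Upper bound)** *There are absolute constants $C$ and $n_0$ such that, under (A1), the following holds with probability at least $1-4/n$. For all $p\in(0,1)$, $\hat q^-(p)\le q(p)\le\hat q^+(p)$. Moreover, if $n\ge n_0$, then*
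$$\log\big(\hat q^+(p)/\hat q^-(p)\big)\le C\,r_n^+(\log(1/p))\quad\text{for all }p\le1/n.$$

A sequence $(F_n)$ of distributions satisfying (A1), with quantiles $q_n$, is called *indistinguishable* from $F$ if the total variation distance between $F_n^{\otimes n}$ and $F^{\otimes n}$ tends to zero.

**Proposition 4 (Lower bound)** *Under (A1) and (A2), there exist a constant $C$ and a sequence indistinguishable from $F$ such that, for $n$ large,*
$$\log\big(q_n(p)/q(p)\big)\ge C^{-1}r_n^-(\log(1/p))\quad\text{for all }p\le1/n.$$

Say that $q(p_n)$ is *estimable* at $F$ if some estimator satisfies $\hat q_n/q_n(p_n)\to1$ in probability along every sequence indistinguishable from $F$. Some local uniformity of this kind is needed, since the deterministic "estimator" $q(p_n)$ is consistent at $F$ itself. For $p_n\le1/n$, put
$$y_n=\log(1/p_n),\qquad \xi_n=\left(\frac{L^3}{18\pi^2y_n}\right)^{1/2}.$$

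**Theorem 2 (Necessary and sufficient conditions on $p_n$)** *Under (A1) and (A2), $q(p_n)$ is estimable at $F$ if and only if*

*(i) $y_n=o(L^{3(1-\theta)})$, when $\theta<0$;*

*(ii) $y_n=o(L^3)$, when $\theta=0$;*

*(iii) $2\xi_n-\theta\log y_n\to+\infty$, when $\theta>0$.*

*Whenever the condition holds, $\hat q^+(p_n)/\hat q^-(p_n)\to1$ in probability.*

The three cases correspond to finite endpoints, Weibull-type tails and log-Weibull-type tails. In case (iii), the transition occurs at $y_n\sim2L^3/(9\pi\theta\log L)^2$. A single band attains all three ranges, although it ignores the values of the $\sqrt n$ largest observations.

At the scale $y_n\asymp L^3$, the constants can be identified. Put $R_\nu=\mathsf K_\nu/\mathsf I_\nu$ and
$$\omega_-(\xi)=-2s_\theta R_{-\theta}(\xi),\qquad\omega_+(\xi)=2s_\theta R_{1-\theta}(\xi).$$

**Theorem 3 (First order behavior at the critical scale)** *Suppose (A1) and (A2) hold with $0\le\theta<1$, and $\xi_n\to\xi\in(0,\infty)$.*

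*(i) In probability,*
$$\frac1{K(y_n)}\log\frac{\hat q^\pm(p_n)}{q(p_n)}\to\omega_\pm(\xi).$$

*(ii) Consider any confidence interval for $q(p_n)$ whose coverage is at least $1-\gamma$ for every distribution satisfying (A1). Let $\omega_-(\xi)<u<v<\omega_+(\xi)$. Under $F$, with probability at least $1-2\gamma-o(1)$, this interval contains $[q(p_n)e^{uK(y_n)},\,q(p_n)e^{vK(y_n)}]$.*

Lowering the confidence level from $1-4/n$ to $95\%$ therefore brings no first order gain on most samples. The formula of Section 1 is the case $\theta=0$, $c=1/2$. For the lognormal distribution, (i) reads
$$\frac{\log\hat q^-(p_n)}{\log q(p_n)}\to\tanh\xi,\qquad\frac{\log\hat q^+(p_n)}{\log q(p_n)}\to\coth\xi.$$

**Remark 1** When $\theta=0$, the alternatives built for (ii) differ from $\psi$ by a function with a finite limit at infinity. They have the same Weibull tail-coefficient as $F$. Hence the barrier $L^3$ persists even if this coefficient is known.

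**Remark 2** Assumption (A1) is a global constraint, and the optimality statements are asymptotic. No claim is made about the width of the band for moderate $n$. Proposition 3 also applies in the Fréchet domain, but no lower bound is proved there.

## 5 Proofs of main results

Throughout, $C$ denotes a constant independent of $n$, whose value may change between occurrences.

**Proof of Theorem 1.** The idea is to start from a linear approximation at a remote threshold and to transport it back by a flow which preserves operator monotonicity.

The function $V'$ is smooth, non-decreasing and concave. Since $f$ is integrable, $V'(u_0)>0$ for some $u_0$. For $u>u_0$ and $z>0$, put $x_u(z)=u+z/V'(u)$. Concavity gives $0\le V''\le V'(u)/(u-u_0)$ on $[u,\infty)$, whence
$$0\le V(x_u(z))-V(u)-z\le\frac{z^2}{2(u-u_0)V'(u_0)}.$$
Thus $f(x_u(z))/f(u)\to e^{-z}$ locally uniformly as $u\to\infty$.

Fix an open interval $J$ with compact closure in $(0,\infty)$. Take $u$ so large that $\bar F(x_u)+f(x_u)/f(u)<1$ on $\bar J$. For $z\in\bar J$ and $0\le t\le T:=\log(1+1/f(u))$, define
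$$a_t=\bar F^{-1}\big(\bar F(x_u)+(e^t-1)f(x_u)\big),\qquad h_t=e^{-t}f(a_t)/f(x_u).$$
Differentiating in $t$ yields
$$\dot a_t=-1/h_t,\qquad\dot h_t=-h_t+V'(a_t),\qquad(a_0,h_0)=(x_u(z),1).$$
These trajectories stay in a compact subset of $(x_*,\infty)\times(0,\infty)$, a domain on which the vector field is smooth. For a small step $\epsilon=T/M<1$, the Euler scheme
$$a^{(j+1)}=a^{(j)}-\epsilon/h^{(j)},\qquad h^{(j+1)}=(1-\epsilon)h^{(j)}+\epsilon V'(a^{(j)})$$
therefore stays in this domain for all $z\in\bar J$ and $j\le M$, and it converges as $M\to\infty$.

By induction on $j$, both $a^{(j)}$ and $h^{(j)}$ are operator monotone functions of $z\in J$. So are their limits $a_T$ and $h_T$. Finally, as $u\to\infty$,
$$a_T\to\bar F^{-1}(e^{-z})=\varphi(z),\qquad e^Tf(u)\,h_T\to e^zf(\varphi(z))=1/\varphi'(z).$$
Since $J$ is arbitrary, the result follows. ∎

**Proof of Proposition 1.** The function $f_\theta(z)=\int_1^zs^{\theta-1}ds$ has the representation (2) with $b=0$ and $\mu(dt)=s_\theta t^\theta dt$. This settles the three rows of Table 1 where $\psi$ is explicit.

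If $X$ is Gamma with shape $a$, then $\sqrt X$ has $V'(x)=2x-(2a-1)/x$, which is operator monotone for $a\ge1/2$. Theorem 1 gives (A1) for these Gamma distributions, and for the half-Gaussian and lognormal ones.

Next, $\Gamma(a,w)\sim w^{a-1}e^{-w}$ as $w\to\infty$ in $|\arg w|\le5\pi/4$ [18, §8.11]. So $H$ continues holomorphically to the remote part of this sector, with $H(w)=w+O(\log|w|)$. By Rouché's theorem on the discs $|w-z|\le|z|/10$, it has a holomorphic inverse $z+O(\log|z|)$ for $|\arg z|\le9\pi/8$ and $|z|$ large. Hence $\psi(z)=\log z+o(1)$ up to the cut. It follows that $b=0$ and, by Stieltjes inversion, $\mu'(t)=\pi^{-1}\operatorname{Im}\psi(-t+i0)\to1$. If $\varphi_{1/2}$ denotes the Gamma function $\varphi$ for $a=1/2$, the half-Gaussian and lognormal cases follow from $\psi(z)=\frac12\log(2\varphi_{1/2}(z))$ and $\psi(z)=\sigma(2\varphi_{1/2}(z-\log2))^{1/2}$ respectively.

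Now let $a<1/2$ and suppose that $\psi\in\mathcal P$. The function $P(w)=F(e^w)$ is entire. It satisfies $P(w+2\pi i)=e^{2\pi ia}P(w)$, and $P(w)\sim e^{aw}/\Gamma(a+1)$ as $\operatorname{Re}w\to-\infty$. Since $2\pi a<\pi$, the function $z(w)=-\log(1-P(w))$ takes its values in $\Omega$ on a half-strip $\{\operatorname{Re}w<-A,\ |\operatorname{Im}w|\le2\pi\}$ and on the whole line $\operatorname{Im}w=2\pi$. The identity $\psi(z(w))=w$ thus continues from the real axis to this line. As $\operatorname{Re}w\to+\infty$ along it, $z(w)\to-\log(1-e^{2\pi ia})\in\Omega$ while $w\to\infty$, a contradiction. ∎

**Proof of Proposition 2.** Put $s=(y-x)/x$. The substitution $u=x/(x+t)$ in (2) gives
$$\phi(y)=\phi(x)+(y-x)\int_{[0,1]}\frac{\nu(du)}{1+su},$$
where $\nu\ge0$ has mass $\phi'(x)$. Replace $\nu$ by its $k$-node Gauss rule if $m=2k$, and by its $(k+1)$-node Radau rule with a node at $0$ if $m=2k+1$. If $\nu$ has too few support points, it is left unchanged and the error is zero.

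These rules are positive and exact up to degree $m-1$, so the resulting rational function is $\phi_m$. The quadrature error has the sign of the $m$th derivative of $u\mapsto1/(1+su)$, namely $(-1)^m$.

With $T_m$ the Chebyshev polynomial, $\big(1-T_m(1-2u)/T_m(1+2/s)\big)/(1+su)$ is a polynomial of degree $m-1$ within $1/T_m(1+2/s)$ of the integrand on $[0,1]$. The quadrature error is thus at most $2\phi'(x)/T_m(1+2/s)$. It remains to note that $T_m(1+2/s)\ge\frac12\big((\sqrt y+\sqrt x)/(\sqrt y-\sqrt x)\big)^m$. ∎

**Proof of Proposition 3.** Write $\log X_{k,n}=\psi(E_{k,n})$, where the $E_{k,n}$ are standard exponential order statistics, and put $m=n-k+1$. By Rényi's representation, $E_{k,n}$ is a sum of independent exponential variables with means $1/j$, $m\le j\le n$. Since $-t-\log(1-t)\le t^2$ for $|t|\le1/2$,
$$\mathbb E\exp\Big(\pm\tfrac{\sqrt m}2(E_{k,n}-e_k)\Big)\le\exp\Big(\frac m4\sum_{j\ge m}j^{-2}\Big)\le\sqrt e.$$
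By Markov's inequality, $|E_{k,n}-e_k|\le d_k$ for all $k$ with probability at least $1-4/n$. On this event $\psi\in\mathcal C_n$, which proves the first claim.

For $n/2\le k\le n-\sqrt n$, the $e_k$ increase from $\log2+o(1)$ to $L/2+o(1)$. The $d_k$ increase and are uniformly $o(1)$, and
$$e_k-e_{k-1}\le d_k\le4Le^{(e_k-L)/2}.$$
Let $\phi\in\mathcal C_n$ and $1\le x\le L/2-1$. In the above range, let $k$ be the first index with $e_k-d_k\ge x$, and $j$ the last one with $e_j+d_j\le x$. On the same event,
$$\psi(x-3d_k)\le\psi(E_{j,n})\le\phi(x)\le\psi(E_{k,n})\le\psi(x+3d_k).$$
By (3), $|\phi(x)-\psi(x)|\le3d_k\psi'(1/2)\le12d_k\psi'(1)$. Since $e_k\le x+1$, we obtain, for $n\ge n_0$,
$$|\phi(x)-\psi(x)|\le L^2\psi'(1)\,e^{(x-L)/2},\qquad1\le x\le L/2-1.\tag{4}$$
The second claim now follows from Lemma 2. ∎

**Proof of Proposition 4.** Take $N=L+20\log L$, and $B$, $\lambda$ as in Lemma 3. We apply Lemma 4 with $w=\epsilon(w_1+w_2)$, where
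$$w_1(z)=(1+\sqrt z)^{2\theta},\qquad w_2(z)=\lambda^{2\theta-2}\,z\,\frac{\sqrt z+4\lambda}{\sqrt z+\lambda}.$$
Its growth conditions hold because $\operatorname{Re}\sqrt z>0$ on $\Omega$.

Let $z=-t+i0$ and $k=\lambda/\sqrt t$. Then $|Bw_1|=(1+t)^\theta$ and
$$Bw_2=-t\lambda^{2\theta-2}\,B\,\frac{1-4ik}{1-ik}.$$
If $k\le1/4$, then $\arctan4k\ge3k$. By (6), the argument of $B(1-4ik)/(1-ik)$ lies in $[-\pi/4,0]$, so $\operatorname{Im}(Bw_2)\ge0$. If $k>1/4$, then $|Bw_2|\le4t\lambda^{2\theta-2}\le C(1+t)^\theta$. In view of (A2), condition (7) holds for a large fixed $t_*$ and a small fixed $\epsilon$.

For $y\ge L$, Lemma 3(i) and $\lambda^2\asymp L^3$ give
$$g(y+t_*)\ge C^{-1}(y^\theta+L^{3\theta-3}y)e^{-\Lambda(N,y)}\ge C^{-1}r_n^-(y).$$
The term $g(t_*)=O(n^{-1/2})$ is negligible, because $r_n^-(y)\ge\psi'(1)L^{-3}e^{-N/4}$ by (3) and Lemma 1. ∎

**Proof of Theorem 2.** Suppose $r_n^+(y_n)\to0$. By Proposition 3, $\hat q^+(p_n)/\hat q^-(p_n)\to1$ in probability under $F$, and hence under any indistinguishable sequence $(F_n)$. Under $F_n$, the band contains $q_n(p_n)$ with probability at least $1-4/n$. So $q(p_n)$ is estimable.

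Conversely, an estimator with $\hat q_n/q(p_n)\to1$ under $F$ has the same property under the sequence of Proposition 4. Estimability thus forces $r_n^-(y_n)\to0$.

It remains to identify these conditions, and we may argue along subsequences. If $y_n\le L^2$, then Lemma 1 gives $r_n^\pm(y_n)\to0$, and the stated conditions hold. If $y_n\ge L^2$, Lemma 1 gives $\Lambda(L\pm20\log L,y_n)=2\xi_n+o(1)$, so that
$$r_n^\pm(y_n)\asymp(y_n^\theta+L^{3\theta-3}y_n)\,e^{-2\xi_n}.$$
For $\theta<0$, this tends to zero exactly when $L^{3\theta-3}y_n\to0$. For $\theta\ge0$, convergence to zero requires $\xi_n\to\infty$, in which case the term $y_n^\theta$ dominates. This gives (ii) and (iii). ∎

**Proof of Theorem 3.** *Outer bounds.* Let $\phi_n\in\mathcal P$ be any sequence satisfying (4). Put $A_n=L^3/(18\pi^2)$ and
$$f_n(z)=\frac{\phi_n(A_nz)-\psi(A_n)}{K(A_n)}.$$
With $\psi$ in place of $\phi_n$, this ratio tends locally uniformly to $f_\theta(z)=\int_1^zs^{\theta-1}ds$. By Lemmas 1 and 2, for each $z>0$,
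$$\limsup_n|f_n(z)-f_\theta(z)|\le C(z^\theta+z)e^{-2/\sqrt z}.$$
By Helly's theorem, every subsequence of $(f_n)$ has a further subsequence converging pointwise to an operator monotone function $f$. The convergence is locally uniform, since the $f_n$ are monotone and $f$ is continuous. Lemma 6 applies to $f$.

As $y_n/A_n\to\xi^{-2}$ and $K(A_n)/K(y_n)\to\xi^{2\theta}$, all limit points of $(\phi_n(y_n)-\psi(y_n))/K(y_n)$ lie in $[\omega_-(\xi),\omega_+(\xi)]$. Since (4) holds on all of $\mathcal C_n$ with probability tending to one, the outer bounds in (i) follow.

*Inner bounds.* Let $\omega$ be $\omega_-$ or $\omega_+$, and let $\nu$ be $-\theta$ or $1-\theta$ accordingly. In both cases $e^{i\pi\theta}\omega=-2s_\theta e^{-i\pi\nu}R_\nu$. Fix $\delta\in(0,1)$. By Lemma 5, $M:=\sup_{\operatorname{Re}\zeta\ge0}|\omega(\zeta+\delta)|$ is finite and
$$\operatorname{Im}\big(e^{i\pi\theta}\omega(\delta-ik)\big)\ge-\pi s_\theta,\qquad k\ge0.$$
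Choose $0<\epsilon\le\delta$ with $M\epsilon\le\delta s_\theta$, and put
$$W(\zeta)=e^{2\zeta}\omega(\zeta+\delta)(1+\zeta)^{-\epsilon}.$$
By Lemma 5 again, $W$ is bounded on $\operatorname{Re}\zeta\ge0$ and vanishes at infinity. The factor $(1-ik)^{-\epsilon}$ has modulus at most 1 and argument in $[0,\pi\epsilon/2]$. Hence
$$\operatorname{Im}\big(e^{i\pi\theta}e^{2ik}W(-ik)\big)\ge-\pi s_\theta(1+\delta/2).\tag{5}$$

We apply Lemma 4 with $w(z)=(1-\delta)cz^\theta W(\lambda/\sqrt z)$. For $z=-t+i0$ and $k=\lambda/\sqrt t$, (6) gives $|B-e^{2ik}|\le2\wedge(k^3N/\lambda^2)$. Therefore $(B-e^{2ik})W(-ik)\to0$ uniformly in $t$. For $n$ large, (5) then yields
$$\operatorname{Im}g(-t+i0)\ge-\pi(1-\delta^2)c\,s_\theta t^\theta.$$
Since $\theta\ge0$, (A2) shows that (7) holds for a large fixed $t_*$. Moreover, $B(y_n+t_*)\to e^{-2\xi}$, because $\lambda/\sqrt{y_n}\to\xi$ and $t_j\le N/2$. We have thus obtained an indistinguishable sequence with
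$$\frac1{K(y_n)}\log\frac{q_n(p_n)}{q(p_n)}\to(1-\delta)\,\omega(\xi+\delta)(1+\xi)^{-\epsilon}.$$
This limit tends to $\omega(\xi)$ as $\delta\to0$.

An interval with coverage $1-\gamma$ contains $q_n(p_n)$ with probability at least $1-\gamma$ under $F_n$, and hence at least $1-\gamma-o(1)$ under $F$. Using both choices of $\omega$ proves (ii). Taking $\gamma=4/n$ completes the proof of (i). ∎

## Appendix: Auxiliary results

The first lemma collects the properties of $\Lambda$.

**Lemma 1** *(i) $\Lambda(N,x)$ is homogeneous of degree one and decreasing in $x$. One has $\Lambda(N,x)\ge(N-x)/2$, with equality for $x\le N/2$. For $x\ge N/2$,*
$$1\le\Lambda(N,x)\Big/\Big(\frac{\sqrt2}{3\pi}\frac{N^{3/2}}{\sqrt x}\Big)\le1+\frac{CN}x.$$
*(ii) The restriction of $\Lambda(N,\cdot)$ to $(N/2,\infty)$ extends to a bounded harmonic function $u_N$ on $\mathbb C\setminus(-\infty,N/2]$, with boundary values $0$ on $(-\infty,0)$ and $(N-x)/2$ on $(0,N/2]$.*

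**Proof.** (i) We have $N/2-\Lambda(N,x)=\frac2\pi\int_0^{x\wedge N/2}\arccos\sqrt{v/x}\,dv\le x/2$, with equality for $x\le N/2$. The last bounds follow from $s\le\arcsin s\le s+s^3$ on $[0,1]$.

(ii) Take $u_N(z)=\frac2\pi\int_0^{N/2}\operatorname{Re}\arcsin\sqrt{v/z}\,dv$. On the closed right half-plane, $\operatorname{Re}\arcsin$ is bounded and continuous. It equals $0$ on the imaginary axis and $\pi/2$ on $[1,\infty)$, and it is harmonic elsewhere. ∎

The next lemma propagates the estimate (4) beyond the sample.

**Lemma 2** *There are absolute constants $C$ and $n_0$ such that, if $n\ge n_0$ and $\phi,\psi\in\mathcal P$ satisfy (4), then $|\phi(y)-\psi(y)|\le Cr_n^+(y)$ for all $y\ge L$.*

**Proof.** Put $N=L-20\log L$, $D=\phi-\psi$ and $\Delta(z)=D(z)-D(z/2)$. Fix $y\in[N/2,L^3]$ and let $A=\phi'(y)+\psi'(y)$. By (2), the function
$$S_\phi(z)=\frac{\phi(z)-\phi(y)}{z-y}=b+\int\frac{\mu(dt)}{(z+t)(y+t)}$$
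maps $\Omega$ into $\Omega$, and $S_\phi(y/2)\le2\phi'(y)$. Let $S_1,\dots,S_4$ be $S_\phi(z)$, $S_\psi(z)$, $S_\phi(z/2)$, $S_\psi(z/2)$, each divided by $A$. Then
$$\Delta(z)=A(z-y)(S_1-S_2)-A(z/2-y)(S_3-S_4).$$
Since $|1+\sqrt S|^2\ge1+|S|$ for $S\in\Omega$, the holomorphic function
$$G(z)=\frac{\Delta(z)}{A(\sqrt z+\sqrt y)^2\prod_{j=1}^4(1+\sqrt{S_j})^2}$$
satisfies $|G|\le1$ on $\Omega$.

By (3), $\psi'(1)\le y^2A$. Hence (4) gives, for $2\le x\le2+N/2$,
$$|G(x)|\le2L^5e^{(x-L)/2}\le e^{-\Lambda(N,x-2)}.$$
The subharmonic function $\log|G(z)|+u_N(z-2)$ is bounded above on $\mathbb C\setminus(-\infty,2+N/2]$. Its upper boundary limits are non-positive, except possibly at $2$ and $\infty$. By the extended maximum principle, it is non-positive. Thus $|G(y)|\le e^{-\Lambda(N,y-2)}\le e^{-\Lambda(N,y)}$.

At $z=y$, all the $S_j$ lie in $(0,2]$. By concavity,
$$y\phi'(y)\le2(\phi(y)-\phi(y/2))\le2|\Delta(y)|+2K(y).$$
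Consequently, for an absolute constant $C_1\ge1$,
$$|\Delta(y)|\le C_1\big(|\Delta(y)|+K(y)\big)e^{-\Lambda(N,y)}.$$

Put $T(y)=K(y)e^{-\Lambda(N,y)}$. By (3), $K(y/2)\le2K(y)$. The ratio $\Lambda(N,y/2)/\Lambda(N,y)$ is a continuous function of $y/N\ge1/2$ which exceeds 1 and tends to $\sqrt2$, so it is bounded away from 1. By Lemma 1, $\Lambda(N,y)$ exceeds any prescribed constant for $y\le y_0:=c_0L^3$, provided $c_0\in(0,1)$ is small. We can therefore choose an absolute $c_0$ such that
$$|\Delta(y)|\le2C_1T(y)\quad\text{and}\quad T(y/2)\le T(y)/2\qquad\text{on }[N/2,y_0].$$
On $[1,N/2]$, (3) and (4) give $|D|\le T$. Induction over dyadic intervals then yields $|D|\le4C_1T$ on $[1,y_0]$, which is the claim for $y\le y_0$.

The above bounds also give $\phi'(y_0)\le C\psi'(y_0)$. For $y\ge y_0$, (3) thus implies $|D(y)|\le Cy\psi'(y_0)\le Cy\psi'(y\wedge L^3)$. Since $\Lambda(N,y)$ is bounded in this range, the proof is complete. ∎

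The alternatives used in the lower bounds are built from a Blaschke product.

**Lemma 3** *For $N\ge2$, there are points $t_j\in(0,N/2)$, $j\ge1$, with $\lambda:=\sum_j\sqrt{t_j}=N^{3/2}/(3\sqrt2\pi)+O(\sqrt N)$, such that*
$$B(z)=\prod_{j\ge1}\frac{\sqrt z-\sqrt{t_j}}{\sqrt z+\sqrt{t_j}}$$
*satisfies*

*(i) $B(y)\ge e^{-\Lambda(N,y)}$ for $y>N/2$;*

*(ii) $|B(x)|+|B'(x)|\le CN^4e^{(x-N)/2}$ for $x\ge1$.*

Note that $|B|\le1$ on $\Omega$ and that, for $t>0$,
$$B(-t+i0)=\exp\Big(2i\sum_j\arctan\sqrt{t_j/t}\Big).\tag{6}$$

**Proof.** Let $G(x,t)=\log|(\sqrt x+\sqrt t)/(\sqrt x-\sqrt t)|$. For $s>0$,
$$\int_0^{\pi/2}\log\Big|\frac{1+s\sin\alpha}{1-s\sin\alpha}\Big|\frac{d\alpha}{\sin\alpha}=\pi\arcsin(1\wedge s).$$
For $s<1$, this follows by differentiating in $s$. For $s\ge1$, continue through the upper half-plane and take real parts. The substitution $t=v\sin^2\alpha$ and an integration in $v$ give $\Lambda(N,x)=\int G(x,t)\rho(dt)$, where, on $(0,N/2)$,
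$$\rho(dt)=\frac{dt}{\pi^2t}\int_t^{N/2}\sqrt{\frac v{v-t}}\,dv\le N\frac{dt}t.$$
This measure has infinite mass near $0$, and $\int\sqrt t\,\rho(dt)=N^{3/2}/(3\sqrt2\pi)$.

Define $N/2=t_0>t_1>\cdots$ by requiring each cell $I_j=(t_j,t_{j-1})$ to have mass one. Comparing $\sqrt t$ on each cell with its endpoint values gives the estimate on $\lambda$. For $y>t_0$, one has $G(y,t_j)\le\int_{I_j}G(y,t)\rho(dt)$, which proves (i).

For (ii), we may assume by continuity that $x$ is none of the $t_j$. With $w=\log(t/x)$, one has $G(x,t)=\log\coth(|w|/4)\le\log(1+4/|w|)$. Every cell therefore satisfies
$$\int_{I_j}G(x,t)\rho(dt)\le\log(1+4N)+N\int_{|w|<1/N}\log\frac1{N|w|}\,dw\le\log(CN).$$
Discard the cell containing $x$, or $I_1$ if $x>t_0$. On any other cell, $G(x,\cdot)$ is at most its value at the endpoint nearest to $x$. These endpoints are distinct and belong to $\{t_j:j\ge1\}$. Hence $|B(x)|\le CNe^{-\Lambda(N,x)}$.

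Discarding one more cell shows that $B$ with any one factor removed is bounded by $CN^2e^{-\Lambda(N,x)}$. The derivative of the $j$th factor is at most $\sqrt{t_j}$ for $x\ge1$. Thus $|B'(x)|\le C\lambda N^2e^{-\Lambda(N,x)}$, and Lemma 1(i) gives (ii). ∎

**Lemma 4** *Suppose (A1) holds and $\mu$ has a density $\mu'$ on $(t_*,\infty)$, where $t_*\ge1$. Let $B$ be given by Lemma 3 with $N=L+20\log L$. Let $w=w_n$ be holomorphic on $\Omega$, real on $(0,\infty)$ and continuous up to the upper side of $(-\infty,0)$. Assume that $|w(z)|\le C(1+|z|)$ uniformly in $n$ and that, for each $n$, $w(z)=b_nz+O(|z|^\kappa)$ at infinity with $b_n\ge0$ and $\kappa<1$. Suppose that $g=Bw$ satisfies*
$$\operatorname{Im}g(-t+i0)\ge-\pi\mu'(t+t_*),\qquad t>0.\tag{7}$$
*Then $g(t_*)=O(n^{-1/2})$, the function $\psi_n=\psi+g(\cdot+t_*)-g(t_*)$ belongs to $\mathcal P$ for $n$ large, and the associated distributions are indistinguishable from $F$.*

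**Proof.** On the upper half-plane, $g(z)-b_nz=O(1+|z|^{\kappa\vee1/2})$, so its imaginary part is the Poisson integral of its boundary values. By (2),
$$\operatorname{Im}\psi(z)\ge\int_{t_*}^\infty\frac{\operatorname{Im}z}{|z+t|^2}\,\mu'(t)\,dt.$$
Together with (7), this gives $\operatorname{Im}\psi_n\ge0$, so $\psi_n$ is operator monotone.

Let $x_n=L+\log L$. Lemma 3(ii) and Cauchy's estimate for $w'$ give the bound on $g(t_*)$ and
$$|\psi_n'(x)-\psi'(x)|\le CL^{-5}e^{(x-L)/2},\qquad0<x\le x_n.$$
Moreover, $\psi_n-\psi$ vanishes at $0$, and $\psi'\ge\psi'(1)/(4L^2)$ on $(0,2L]$. Put $\eta(x)=L^{-3}e^{(x-L)/2}$, which is at most $L^{-5/2}$ on $(0,x_n]$. On this interval, $T=\psi^{-1}\circ\psi_n$ is thus well defined, and $T(x)=x(1+O(\eta(x)))$. By (3), $T'=\psi_n'/\psi'(T)=1+O(\eta)$. In particular, $\psi_n$ is not constant.

Let $E$ be standard exponential. At the point $\psi_n(x)$, the ratio of the densities of $\psi(E)$ and $\psi_n(E)$ equals $e^{x-T(x)}T'(x)=1+O(L\eta(x))$. The two laws have the same left endpoint. Their squared Hellinger distance is therefore at most
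$$C\int_0^{x_n}L^2\eta(x)^2e^{-x}dx+e^{-x_n}+e^{-T(x_n)}=O\Big(\frac1{nL}\Big).$$
This is $o(1/n)$, so the total variation distance between the $n$-fold products tends to zero. ∎

The last two lemmas deal with the limiting problem. The standard facts used on the Bessel functions $J_\nu$ and $Y_\nu$ are in [18, Chapter 10].

**Lemma 5** *Let $-1<\nu\le1$. For every $\delta>0$, $e^{2\zeta}R_\nu(\zeta)$ is holomorphic and bounded on $\operatorname{Re}\zeta\ge\delta$. Moreover, $\operatorname{Im}(e^{-i\pi\nu}R_\nu(\zeta))\le\pi/2$ whenever $\operatorname{Re}\zeta>0\ge\operatorname{Im}\zeta$.*

**Proof.** The zeros of $J_\nu$ are real, so $\mathsf I_\nu$ has no zero in $\operatorname{Re}\zeta>0$. The large-argument expansions then give the first claim.

With $k=i\zeta$, the connection formulas give $e^{-i\pi\nu}R_\nu(\zeta)=\frac\pi2\big(i-Y_\nu(k)/J_\nu(k)\big)$. We must therefore show that the harmonic function $h=\operatorname{Im}(Y_\nu/J_\nu)$ is non-negative in the first quadrant. By continuity in $\nu$, we may assume $0<|\nu|<1$.

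- On the imaginary axis, $h=\mathsf I_{-\nu}/\mathsf I_\nu>0$.
- On the positive axis, $Y_\nu/J_\nu$ is real with derivative $2/(\pi kJ_\nu^2)>0$. Its poles are simple with negative residues, so $\liminf h\ge0$ at every point of this axis.
- On the arcs $|k|=(j+\nu/2+1/4)\pi$, one has $Y_\nu/J_\nu=\tan(k-\nu\pi/2-\pi/4)+o(1)$ as $j\to\infty$. Hence $h\ge-o(1)$ there.
- At the origin, $h=O(|k|^{-2|\nu|})$ with $2|\nu|<2$.

The Phragmén–Lindelöf principle for a quadrant gives $h\ge0$. ∎

**Lemma 6** *Let $0\le\theta<1$ and let $f$ be operator monotone on $(0,\infty)$. Suppose that $d(\xi):=f(\xi^{-2})-f_\theta(\xi^{-2})=O(e^{-2\xi})$ as $\xi\to\infty$. Then $\omega_-(\xi)\le\xi^{2\theta}d(\xi)\le\omega_+(\xi)$ for all $\xi>0$.*

**Proof.** Fix $\xi>0$. Apply (2) to the operator monotone functions $-f(1/z)$ and $-f_\theta(1/z)=f_{-\theta}(z)$, and substitute $t=k^2$. For $\zeta>\xi$, this gives
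$$\frac{d(\xi)-d(\zeta)}{\zeta^2-\xi^2}=b+\int_{[0,\infty)}\frac{\tau(dk)}{\zeta^2+k^2},\qquad\tau(dk)=\frac{\rho(dk)-2s_\theta k^{1-2\theta}dk}{\xi^2+k^2},$$
where $\rho\ge0$ and $\int(1+k^2)^{-1}|\tau|(dk)<\infty$. Letting $\zeta\to\infty$ shows that $b=0$.

Consider the continuous even function
$$h(s)=\int\frac{1-\cos ks}{k^2}\,\tau(dk)-d(\xi)\,\frac{\cosh\xi s-1}{\xi^2}.$$
Its Laplace transform is $-d(\zeta)/(\zeta(\zeta^2-\xi^2))=O(e^{-2\zeta})$. Hence $\int_0^2h(s)e^{\zeta(2-s)}ds$ is an entire function of exponential type which is bounded on the real and imaginary axes. By the Phragmén–Lindelöf principle it is constant, and it vanishes at $-\infty$. Thus $h=0$ on $[-2,2]$.

Let $\chi\in C_c^\infty(-2,2)$ be even, with Fourier transform $T$. Integrating $h$ against $\chi''$ yields $d(\xi)T(i\xi)=\int T\,d\tau$. If $T\ge0$ on $\mathbb R$, it follows that
$$d(\xi)T(i\xi)\ge-2s_\theta\int_0^\infty\frac{T(k)k^{1-2\theta}}{\xi^2+k^2}\,dk.\tag{8}$$

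Let $\nu\in\{-\theta,1-\theta\}$ and $0<r<1$. The function $k^{2\theta}J_\nu(rk)^2$ extends to an even entire function of type $2r$, polynomially bounded on $\mathbb R$. Its value at $i\xi$ is $(-1)^{\theta+\nu}\xi^{2\theta}\mathsf I_\nu(r\xi)^2$. Let $m$ be the squared Fourier transform of a smooth, even, compactly supported probability density, so that $0\le m\le1=m(0)$ on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $T(k)=k^{2\theta}J_\nu(rk)^2m(\epsilon k)$ is admissible in (8) for small $\epsilon$.

By [13, 6.535], for $\nu>-1$,
$$\int_0^\infty\frac{kJ_\nu(rk)^2}{\xi^2+k^2}\,dk=\mathsf I_\nu(r\xi)\,\mathsf K_\nu(r\xi).$$
Letting $\epsilon\to0$ and then $r\to1$ in (8), we obtain
$$(-1)^{\theta+\nu}\xi^{2\theta}d(\xi)\ge-2s_\theta R_\nu(\xi).$$
The two values of $\nu$ give the two inequalities. ∎

| Distribution | $\psi(z)$ | $\theta$ | $c$ | Critical size of $\log(1/p_n)$ |
|---|---|---|---|---|
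| Finite endpoint ($\beta>1$) | $-z^{-1/\beta}$ | $-1/\beta$ | $1/\beta$ | $L^{3+3/\beta}$ |
| Gamma ($a\ge1/2$) | $\sim\log z$ | $0$ | $1$ | $L^3$ |
| Weibull ($\beta>0$) | $\beta^{-1}\log z$ | $0$ | $1/\beta$ | $L^3$ |
| Half-Gaussian | $\sim\frac12\log z$ | $0$ | $1/2$ | $L^3$ |
| Log-Weibull ($\beta>1$) | $z^{1/\beta}$ | $1/\beta$ | $1/\beta$ | $\dfrac{2\beta^2L^3}{81\pi^2(\log L)^2}$ |
| Lognormal ($\sigma>0$) | $\sim\sigma\sqrt{2z}$ | $1/2$ | $\sigma/\sqrt2$ | $\dfrac{8L^3}{81\pi^2(\log L)^2}$ |

Table 1: Distributions satisfying (A1) and (A2), parametrized as in [2], with the extrapolation ranges given by Theorem 2 ($L=\log n$).
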